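# Two Elementary Tensors Suffice: Universality of Seq2Tens at Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seq2Tens represents a sequence by a product in the tensor algebra. Its universality theorem uses linear functionals of unrestricted rank, while its algorithms use functionals of low rank. We prove universality at bounded rank. With the exponential lift, every continuous function of sequences of a given length is approximated on compact sets by a difference of two elementary tensors. A time coordinate extends this to varying lengths, and two cannot be lowered to one. The static feature map only has to separate points and have a constant coordinate. Among lifts given by meromorphic functions, we show that rank-one functionals are universal exactly when the function is not a polynomial. For the exponential lift, one fixed coordinate per tensor level attains the optimal linear approximation rate.

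## 1 Introduction

A feature map is universal if linear functions of the features approximate all continuous functions of the data. Toth, Bonnier and Oberhauser (2021), cited below as TBO, construct such a map for sequences. They apply a static feature map $\phi$ to each entry, lift the results to the tensor algebra, and multiply. Their main theorem (Theorems 2.1 and B.3 there) says that the product $\Phi$ is universal if $\phi$ is bounded, universal and has a constant coordinate.

That theorem gives no control of the rank of the approximating tensors. The low-rank layers (LS2T) built on it evaluate only a fixed number of elementary tensors per level, so the theorem does not cover them. TBO respond by stacking layers. We ask how much rank universality really requires.

**Contribution.** We strengthen the conclusion of the universality theorem and weaken its hypothesis on $\phi$.

1. For the exponential lift, two elementary tensors *in total* are universal, and one is not.
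2. For every non-polynomial meromorphic lift, a single recursive layer of width one is universal. For polynomial lifts, no bounded width is.
3. One fixed coordinate from each level achieves the best possible order of linear approximation on Hölder classes.
4. The default lift of TBO is polynomial. For this lift, width one suffices on long sequences, uniformly in their length.

**Outline.** Section 2 fixes notation and states the two-tensor theorem. Section 3 treats rank-one functionals. Section 4 returns to the default lift. Section 5 discusses earlier work. All proofs are in the appendices.

## 2 Universality with two elementary tensors

**The feature map.** Let $\mathcal X$ be a non-empty metric space. Let $\mathrm{Seq}(\mathcal X)$ be the disjoint union of the spaces $\mathcal X^n$, $n\ge1$, and let $\mathrm{Seq}_{\le L}(\mathcal X)$ be the part with $n\le L$. Let $\phi:\mathcal X\to V$ take values in a real vector space. Fix a vector space $V'$ of linear functionals $v$ on $V$ for which $\langle v,\phi(\cdot)\rangle$ is continuous.

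A *lift* is a real power series $h(z)=\sum_m c_mz^m$ with $c_0=c_1=1$. It defines
$$\Phi(\mathbf x)=h(\phi(x_1))\cdots h(\phi(x_n))\in \mathrm T(V)=\prod_{m\ge0}V^{\otimes m}.$$
The default choice of TBO is $h=1+z$. The choice $h=\exp$, which appears in their Remark B.4, gives the signature of a piecewise linear path.

A *functional* is a finite sequence $\ell=(\ell_m)$ with $\ell_m\in (V')^{\otimes m}$. An *elementary tensor* $v_1\otimes\cdots\otimes v_m$ acts by
$$\langle v_1\otimes\cdots\otimes v_m,\Phi_m(\mathbf x)\rangle=\sum_{1\le i_1\le\dots\le i_m\le n}c_{m_1}\cdots c_{m_n}\prod_{k=1}^m\langle v_k,\phi(x_{i_k})\rangle,\tag{1}$$
where $m_j$ counts the $k$ with $i_k=j$. The *rank* of $\ell_m$ is the least number of elementary tensors that sum to it.

**Universality.** A class of functionals is *universal on* $\mathcal S\subseteq\mathrm{Seq}(\mathcal X)$ if the functions $\langle\ell,\Phi(\cdot)\rangle$ are dense in $C(K)$ for every compact $K\subseteq\mathcal S$. We work on compact sets because these functions are usually unbounded on $\mathrm{Seq}(\mathcal X)$.

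We call $\phi$ *separating* if the functions $\langle v,\phi(\cdot)\rangle$ separate points and $\langle e_0,\phi(\cdot)\rangle\equiv1$ for some $e_0\in V'$. Every universal map with a constant coordinate is separating. So is the affine map $x\mapsto(1,x)$ on $\mathbb R^d$.

**Theorem 2.1.** *Let $h=\exp$, let $\phi$ be separating, and let $L\ge1$.*

*(i) Let $K\subseteq\mathcal X^L$ be compact, $f\in C(K)$ and $\varepsilon>0$. For every sufficiently large $M$ there are $u_1,\dots,u_M,v_1,\dots,v_M\in V'$ such that*
$$\sup_{\mathbf x\in K}\big|f(\mathbf x)-\langle u_1\otimes\cdots\otimes u_M-v_1\otimes\cdots\otimes v_M,\ \Phi_M(\mathbf x)\rangle\big|<\varepsilon .$$

*(ii) If the entries of each sequence of length $n$ are given the features $(1/n,\phi(x_i))$, then (i) holds for every compact $K\subseteq\mathrm{Seq}(\mathcal X)$.*

*(iii) Without this extra coordinate, sums of $2L$ elementary tensors are universal on $\mathrm{Seq}_{\le L}(\mathcal X)$.*

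The coordinate $1/n$ is the differenced time embedding of TBO (Appendix D.1). The count in (i) and (ii) is optimal, and the count in (iii) is optimal within a factor of two.

**Proposition 2.2.** *Let $h=\exp$ and $L\ge2$, and let $\phi$ be arbitrary.*

*(i) If $\mathcal X$ contains a compact connected set with more than one point, then single elementary tensors are not universal on $\mathcal X^L$.*

*(ii) Sums of $L-1$ elementary tensors are not universal on $\mathrm{Seq}_{\le L}(\mathcal X)$.*

**Some intuition: random cuts carry memory.** For $h=\exp$, formula (1) cuts the list $v_1,\dots,v_M$ at random into $L$ pieces and evaluates piece $j$ at $x_j$. The cuts fluctuate on the scale $\sqrt M$ like a Brownian bridge. Factors placed near the $j$-th cut therefore compare $x_j$ with $x_{j+1}$. Neighbouring cuts are linked by a Gaussian kernel, which has infinite rank, so it can pass arbitrarily many features along the sequence. The second tensor is a perturbation of the first, and subtracting it isolates the desired feature.

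The proofs are in Appendix B.

## 3 Approximation by rank-one functionals

**Chains.** TBO call $\ell$ *rank one* if every $\ell_m$ is elementary. We use a smaller class. A *chain* is a functional with $\ell_0=0$ and
$$\ell_m=\alpha_m\,v_1\otimes\cdots\otimes v_m,\qquad 1\le m\le M,\quad\alpha_m\in\mathbb R .$$
This is their recursive parametrization (Appendix D.2) at width one, followed by a linear readout.

**Theorem 3.1.** *Let the lift $h$ be the Taylor series at $0$ of a function meromorphic on $\mathbb C$.*

*(i) If $h$ is not a polynomial, then chains are universal on $\mathrm{Seq}(\mathcal X)$ for every separating $\phi$.*

*(ii) If $h$ is a polynomial and $\mathcal X$ is infinite, then for every $\phi$ and $N$, the functionals of rank at most $N$ on each level are not universal on $\mathcal X^2$.*

Some hypothesis on $h$ is needed. For $h=\sqrt{1+2z}$ we have $\Phi(x,x)=1+2\phi(x)$, so for affine $\phi$ even unrestricted functionals fail.

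**Changing one index.** For $h=1/(1-z)$, a chain has the value $\sum_m\alpha_ma_{m,n}$, where $a_{0,i}=1$, $a_{m,0}=0$ for $m\ge1$, and
$$a_{m,i}=a_{m,i-1}+a_{m-1,i}\,\langle v_m,\phi(x_i)\rangle .$$
The recursion for the default lift has $a_{m-1,i-1}$ in place of $a_{m-1,i}$. The two recursions use the same number of operations. By Theorem 3.1, the first is universal at width one, while the second is universal at no fixed width when $\mathcal X$ is infinite.

**One coordinate per level.** The chain in Theorem 3.1 depends on the target. If the levels are parametrized independently, all tensors can be fixed in advance. For $\phi(x)=(1,x)$ on $\mathbb R^d$, write $\Phi^w$ for the coordinate of $\Phi$ indexed by a word $w$ in the letters $0,\dots,d$. The letter $0$ denotes the constant coordinate.

**Theorem 3.2.** *Let $\mathcal X=[-1,1]^d$, $\phi(x)=(1,x)$ and $h=\exp$. There are words $w_1,w_2,\dots$, with $w_m$ of length $m$, such that the following holds for all $L,M\ge1$ and $s>0$. If $f$ has Hölder norm $\|f\|_{C^s(\mathcal X^n)}\le1$ for each $n\le L$, then*
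$$\inf_{\alpha\in\mathbb R^M}\ \sup_{\mathrm{Seq}_{\le L}(\mathcal X)}\Big|f-\sum_{m=1}^M\alpha_m\Phi^{w_m}\Big|\le C_{d,L,s}\,M^{-s/(dL)} .$$
*No linear space of dimension $M$ achieves a better order in the worst case.*

Both theorems are proved in Appendix C.

## 4 Consequences for LS2T layers

Theorem 3.1(ii) rules out a bounded-rank version of the universality theorem for $h=1+z$. The obstruction comes from short sequences, and there are two ways around it.

**Repeating entries.** Repeating each entry $T$ times replaces the coefficients of $1+z$ in (1) by $\binom Tm$. We have $T^{-m}\binom Tm\to1/m!$, and the powers of $T$ can be absorbed into the vectors $v_k$. Every approximation obtained for $h=\exp$ therefore transfers to the default lift once $T$ is large enough. In particular, on a fixed length, one LS2T layer of width two is then universal using only its top level.

**Long sequences.** For $\mathbf x$ of length $n$, put $\bar\Phi_m(\mathbf x)=n^{-m}\Phi_m(\mathbf x)$. Take any $v^1,\dots,v^d\in V'$ such that $y(x)=(\langle v^i,\phi(x)\rangle)_{i\le d}$ lies in the unit ball for all $x$. Let $\gamma_{\mathbf x}$ be the piecewise linear path with
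$$\gamma_{\mathbf x}(i/n)=\frac1n\sum_{k\le i}y(x_k).$$
It belongs to the space $\Gamma$ of $1$-Lipschitz paths $[0,1]\to\mathbb R^d$ that start at $0$, which we equip with the uniform norm.

**Theorem 4.1.** *Let $h$ be any lift and let $\phi$ have a constant coordinate. For every $f\in C(\Gamma)$ and $\varepsilon>0$ there are a chain $\ell$ and an integer $n_0$ such that*
$$|f(\gamma_{\mathbf x})-\langle\ell,\bar\Phi(\mathbf x)\rangle|<\varepsilon$$
*for all sequences $\mathbf x$ of length at least $n_0$. For $h=\exp$ one can take $n_0=1$.*

The proof is in Appendix D.

## 5 Related work and Summary

**Related work.** For $h=\exp$, universality of unrestricted functionals is classical and does not need a universal $\phi$ (Levin et al., 2013; Király and Oberhauser, 2019). Later work gives global versions (Cuchiero et al., 2023; Ceylan and Prömel, 2026), infinite-dimensional versions (Cox et al., 2026) and rates (Horvath et al., 2026). These results do not bound the rank. The thesis of Tóth (2025, Section 3.3) also leaves rank-restricted functionals outside the universality theorem. We know of no earlier universality result for Seq2Tens or signatures at bounded rank.

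Muça Cirone et al. (2024) and Walker et al. (2025) obtain universality for stacked or structured linear controlled differential equations. They constrain the transition matrices, which does not bound the rank of the resulting functional. Bourdon et al. (2026) select $(d+1)^N$ coordinates that span the first $N$ levels of the time-augmented signature of general paths. Theorem 3.2 uses the bound on the length to keep only one coordinate per level. Galuppi and Santarsiero (2024) study the rank of the signature tensors themselves.

The closest antecedent of Theorem 2.1 comes from algebraic complexity. Kumar (2020) showed that every complex homogeneous polynomial is a limit of sums of two products of affine forms. The case $L=1$ of Theorem 2.1 is a real analogue of this, and we borrow his use of a dilation to isolate a Taylor coefficient. For $L\ge2$, each factor in (1) sees only one entry, and we cannot choose which. Lemmas B.2 and B.4 overcome this.

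We also use three familiar devices: reading iterated integrals through order statistics (as in Hambly and Lyons, 2010), expanding functions of non-commuting variables in divided differences (Opitz, 1964), and gaining dimensions by varying switching times (Krener, 1974).

**Summary.** Universality of Seq2Tens does not require growing rank, stacking, or a nonlinear static map. With a suitable lift, growing degree is enough. Only Theorem 3.2 bounds that degree. The other constructions are qualitative and rely on cancellation, so we make no claim about conditioning or training. We also leave open whether two elementary tensors suffice uniformly on all of $\Gamma$.

## Guide to the appendix

Appendix A reduces the problem to affine features. Appendices B, C and D prove the results of Sections 2, 3 and 4, and can be read independently of each other.

## A Reduction to affine features

The *affine model* is $\mathcal X=\mathbb R^d$ with $\phi(y)=(1,y)$ and dual basis $e_0,\dots,e_d$. We identify $b\in\mathbb R^d$ with $\sum_{i\ge1}b^ie_i$, so that $\langle e_0+b,\phi(y)\rangle=1+b\cdot y$.

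Now let $\phi$ be any separating map, let $K\subseteq\mathrm{Seq}(\mathcal X)$ be compact, and let $f\in C(K)$. Only finitely many lengths occur in $K$. By Stone–Weierstrass, $f$ is approximated on each $K\cap\mathcal X^n$ by a polynomial in finitely many of the functions $\langle v,\phi(x_j)\rangle$. Let $v^1,\dots,v^d$ be all the vectors that occur, and put $y(x)=(\langle v^i,\phi(x)\rangle)_i$.

The substitution $e_i\mapsto v^i$, $i\ge1$, preserves elementary tensors and chains. By (1), the substituted functional takes at $\mathbf x$ the value that the original takes at $(y(x_1),\dots,y(x_n))$. It therefore suffices to prove Theorems 2.1(i), 2.1(iii) and 3.1(i) in the affine model, for targets that are polynomial on each length.

## B Two elementary tensors

Throughout this appendix $h=\exp$. The main step is the following statement about the affine model.

**Proposition B.1.** *Let $C\subset\mathbb R^d$ be compact, let $f$ be continuous on $C^L$, and let $\varepsilon>0$. For all large $M$, some difference of two elementary tensors of degree $M$ is within $\varepsilon$ of $f$ on $C^L$, and within $\varepsilon$ of $0$ on $C^n$ for every $n<L$.*

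### B.1 A Gaussian limit of elementary tensors

Call a polynomial on $\mathbb R^d$ *split* if it is a finite product of factors $1+b\cdot y$ with $b\in\mathbb R^d$. Let $W_1,\dots,W_{L-1}$ be the values of a standard Brownian bridge at the times $j/L$.

A *configuration* $\theta$ consists of a split polynomial $P$ and, for each $j<L$, finitely many thresholds $s_{j,1}<s_{j,2}<\cdots$ with split polynomials $Q_{j,1},Q_{j,2},\dots$. Define
$$F_\theta(\mathbf y)=P(y_1)\;\mathbb E\prod_{j,a}\Big(\mathbf 1_{W_j>s_{j,a}}\,Q_{j,a}(y_j)+\mathbf 1_{W_j\le s_{j,a}}\,Q_{j,a}(y_{j+1})\Big).$$
Once the numbers of thresholds and factors are fixed, we regard $\theta$ as the list of all thresholds and all vectors $b$. It then ranges over an open subset of a Euclidean space. The polynomial $F_\theta$ has coefficients that are smooth in $\theta$, and $F_\theta(0)=1$. For $\tau>0$, the function $F_\theta(\tau\mathbf y)$ again comes from a configuration.

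**Lemma B.2.** *For every configuration $\theta$ there are elementary tensors $u^M$ of degree $M$, defined for all large $M$, such that $\langle u^M,\Phi_M\rangle$ converges locally uniformly to $F_\theta$ on length $L$, and to $0$ on each length $n<L$.*

*Proof.* Put $u^M=M!\,L^{-M}(e_0+b_1)\otimes\cdots\otimes(e_0+b_M)$, with the $b_k$ chosen as follows. The vectors of $P$ occupy the first positions. Those of $Q_{j,a}$ occupy consecutive positions starting from $\lfloor jM/L+s_{j,a}\sqrt M\rfloor$. All other $b_k$ are zero. For large $M$ these groups do not overlap.

By (1), on length $n$,
$$\langle u^M,\Phi_M(\mathbf y)\rangle=(n/L)^M\;\mathbb E\prod_k(1+b_k\cdot y_{I_k}),$$
where $I_1\le\dots\le I_M$ is a sorted sample of independent uniform elements of $\{1,\dots,n\}$. The non-zero $b_k$ form a fixed finite list, so the expectation is locally bounded, uniformly in $M$. This settles $n<L$.

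For $n=L$, let $N_j=\#\{k:I_k\le j\}$, so that $I_k=j$ exactly when $N_{j-1}<k\le N_j$. By the central limit theorem, $((N_j-jM/L)/\sqrt M)_{j<L}$ converges in law to $W$. With probability tending to one, the factors of $P$ are evaluated at $y_1$, and those of $Q_{j,a}$ at $y_j$ or $y_{j+1}$. For such a factor in position $k$, the first alternative occurs exactly when $N_j\ge k$. Since the $W_j$ have no atoms, the joint law of these finitely many choices converges to the one in the definition of $F_\theta$. ∎

### B.2 The derivatives of the limit

Fix $R\ge1$. In this subsection, all polynomials are taken modulo terms of total degree greater than $R$. Let $\mathfrak m$ be the space of such polynomials in one variable $y\in\mathbb R^d$ with zero constant term. The maps $\exp:\mathfrak m\to1+\mathfrak m$ and $\log$ are mutually inverse polynomial maps. Inversion on $1+\mathfrak m$ is also polynomial.

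**Lemma B.3.** *For some $B$, the map $(b_1,\dots,b_B)\mapsto\log\prod_k(1+b_k\cdot y)\in\mathfrak m$ has surjective differential at some point. In particular, the split polynomials contain a non-empty open subset of $1+\mathfrak m$.*

*Proof.* The derivative of $\log(1+b\cdot y)$ in the direction $b$ is $\sum_{r=1}^R(-1)^{r-1}(b\cdot y)^r$. Replacing $b$ by $tb$ and comparing powers of $t$ shows that the span of these elements contains every $(b\cdot y)^r$, $1\le r\le R$. By polarization the span is $\mathfrak m$. Choose $b_1,\dots,b_B$ that give a spanning family. The last assertion follows from the submersion theorem. ∎

For a polynomial $p$, write $\Delta_jp=p(y_j)-p(y_{j+1})$. Let $\mathfrak a_j$ be the algebra without unit generated by $\Delta_j\mathfrak m$. By polarization it is spanned by the powers $(\Delta_jp)^k$, $k\ge1$. Comparing powers of $t$ in $e^{t\Delta_jp}$ gives
$$\mathfrak a_j=\operatorname{span}\{e^{\Delta_jp}-1:\ p\in\mathfrak m\}.\tag{2}$$
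Let $\mathfrak a$ be the algebra without unit generated by all the $\mathfrak a_j$.

For arbitrary $Q_{j,a}\in1+\mathfrak m$, split or not, put
$$g_j(w)=\prod_{a:\,s_{j,a}<w}\frac{Q_{j,a}(y_j)}{Q_{j,a}(y_{j+1})}\in1+\mathfrak a_j,\qquad G=\mathbb E\prod_{j<L}g_j(W_j)\in1+\mathfrak a .$$
For a configuration we then have
$$F_\theta=P(y_1)\cdot\prod_{j,a}Q_{j,a}(y_{j+1})\cdot G.\tag{3}$$

**Lemma B.4.** *There are thresholds and split polynomials $Q_{j,a}$ for which the derivatives $\partial G/\partial s_{j,a}$ span $\mathfrak a$.*

*Proof.* We first allow arbitrary $Q_{j,a}\in1+\mathfrak m$. Let $\mathcal B_j$ be the unital algebra generated by $\mathfrak a_1,\dots,\mathfrak a_j$, with $\mathcal B_0=\mathbb R$. Then $\mathcal B_j=\mathcal B_{j-1}+\mathfrak a_j\mathcal B_{j-1}$, where a product of spaces means the span of the products. Put
$$f_j(w)=\mathbb E\Big[\prod_{i<j}g_i(W_i)\,\Big|\,W_j=w\Big]\in\mathcal B_{j-1}.$$

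*Step 1: construction.* We choose $g_1,g_2,\dots$ in turn so that each $f_j$ is bounded and real analytic, and its values span $\mathcal B_{j-1}$. By analyticity, its values on any open interval then span $\mathcal B_{j-1}$. The function $f_1=1$ has these properties.

Suppose $f_j$ has them. By (2), there are finitely many $p$ for which the elements $e^{\Delta_jp}-1$ span $\mathfrak a_j$. For each such $p$, take finitely many points at which the values of $f_j$ span $\mathcal B_{j-1}$, using different points for different $p$. This gives pairs $(p_\beta,\sigma_\beta)$, with the $\sigma_\beta$ distinct, such that
$$\operatorname{span}_\beta\ (e^{\Delta_jp_\beta}-1)f_j(\sigma_\beta)=\mathfrak a_j\mathcal B_{j-1}.\tag{4}$$
Choose $\sigma'_\beta>\sigma_\beta$ so that the intervals $[\sigma_\beta,\sigma'_\beta]$ are disjoint. Place $Q=e^{p_\beta}$ at the threshold $\sigma_\beta$ and $Q=e^{-p_\beta}$ at $\sigma'_\beta$. Then $g_j=e^{\Delta_jp_\beta}$ on $(\sigma_\beta,\sigma'_\beta]$, and $g_j=1$ outside these intervals.

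If $j+1<L$, the Markov property gives
$$f_{j+1}(w)=\mathbb E\big[(f_jg_j)(W_j)\mid W_{j+1}=w\big].$$
The conditional law here is Gaussian, with mean $jw/(j+1)$ and a fixed positive variance. So $f_{j+1}$ is bounded and real analytic.

Suppose a linear functional $\mu$ annihilates all values of $f_{j+1}$. Gaussian convolution is injective on bounded functions, so $\mu(f_jg_j)=0$ almost everywhere. By continuity, this holds on every open interval on which $g_j$ is constant. Hence $\mu$ annihilates $\mathcal B_{j-1}$ and every $e^{\Delta_jp_\beta}\mathcal B_{j-1}$, and so it annihilates $\mathcal B_j$. Thus the values of $f_{j+1}$ span $\mathcal B_j$.

*Step 2: the derivatives span.* Let $\mathcal I_j=\sum_{i\ge j}\mathfrak a_i\mathcal B_{i-1}$. These are ideals of $\mathcal B_{L-1}$, with $\mathcal I_1=\mathfrak a$ and $\mathcal I_L=0$. Let $\rho_j>0$ be the density of $W_j$, and put
$$f_j^+(w)=\mathbb E\Big[\prod_{i>j}g_i(W_i)\,\Big|\,W_j=w\Big]\in1+\mathcal I_{j+1}.$$
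This function is continuous. The Markov property gives $G=\int\rho_jf_jg_jf_j^+\,dw$, and only $g_j$ depends on the thresholds with index $j$. For these thresholds we obtain
$$\frac{\partial G}{\partial\sigma_\beta}\equiv-\rho_j(\sigma_\beta)\,(e^{\Delta_jp_\beta}-1)f_j(\sigma_\beta)\pmod{\mathcal I_{j+1}}.$$
By (4) and downward induction on $j$, the span of all threshold derivatives contains every $\mathcal I_j$. It therefore equals $\mathfrak a$.

*Step 3: passing to split polynomials.* Keep the thresholds fixed. The derivatives $\partial G/\partial s_{j,a}$ always lie in $\mathfrak a$, and they depend polynomially on the $Q_{j,a}$. By Step 2, one of their minors of order $\dim\mathfrak a$ is a non-zero polynomial. It cannot vanish on a non-empty open set. By Lemma B.3, it is non-zero at some tuple of split polynomials. ∎

### B.3 Proof of Theorem 2.1

Let $\mathfrak A$ be the algebra without unit generated by all the $\Delta_jp$, now without truncation. Put $\mathcal Q=\mathbb R[y_1]+\mathfrak A$. This space contains the homogeneous components of each of its elements.

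**Lemma B.5.** *For compact $C\subset\mathbb R^d$, the space $\mathcal Q$ is dense in the continuous functions on $C^L$.*

*Proof.* A continuous $f$ is the sum of $f(y_1,\dots,y_1)$, which is a uniform limit of elements of $\mathbb R[y_1]$, and a function that vanishes on constant sequences. The elements of $\mathfrak A$ vanish on constant sequences and have no other common zero. By the locally compact Stone–Weierstrass theorem, it remains to show that they separate non-constant sequences.

Suppose $\mathbf y\ne\mathbf y'$ are not separated. In terms of Dirac masses, $\delta_{y_j}-\delta_{y_{j+1}}=\delta_{y'_j}-\delta_{y'_{j+1}}$ for all $j$. So the measure $\delta_{y_j}-\delta_{y'_j}$ is independent of $j$, and it is non-zero. Its positive part determines $y_j$, so $\mathbf y$ is constant. ∎

*Proof of Proposition B.1.* By Lemma B.5 we may assume that $f=c+\sum_{r=1}^Rq_r$, with $q_r\in\mathcal Q$ homogeneous of degree $r$. Form a configuration $\theta$ by taking $P$ from Lemma B.3 and the remaining data from Lemma B.4.

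Work modulo degree greater than $R$ and use (3). Varying the vectors of $P$ makes the logarithmic derivative $\partial F_\theta/F_\theta$ equal to $p(y_1)$, for any prescribed $p\in\mathfrak m$. Varying the thresholds makes it equal to any prescribed element of $G^{-1}\mathfrak a=\mathfrak a$. Hence there are directions $\xi_r$ in parameter space with $\partial_{\xi_r}F_\theta\equiv q_rF_\theta$. Since $F_\theta(0)=1$, the untruncated polynomials satisfy
$$\partial_{\xi_r}F_\theta=q_r+\text{terms of degree greater than }r .$$

Put $\xi=\sum_r\tau^{-r}\xi_r$. Uniformly on $C^L$,
$$cF_\theta(\tau\mathbf y)+(\partial_\xi F_\theta)(\tau\mathbf y)\longrightarrow f(\mathbf y)\qquad(\tau\to0).$$
For fixed $\tau$, the left side is the uniform limit, as $t\to0$, of
$$(c+t^{-1})\,F_{\theta+t\xi}(\tau\mathbf y)-t^{-1}F_\theta(\tau\mathbf y).$$
Choose $\tau$, then choose $t$, and apply Lemma B.2 to both terms. The scalars are absorbed into the first factors of the two tensors. ∎

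*Proof of Theorem 2.1.* Part (i) follows from Proposition B.1 and Appendix A.

For (iii), work in the affine model and treat the lengths $n=1,\dots,L$ in increasing order. At stage $n$, add two elementary tensors whose sum approximates the current residual on length $n$ within $\varepsilon/L$, and has size at most $\varepsilon/L$ on shorter sequences. The final error is at most $\varepsilon$.

For (ii), suppose $K\subseteq\mathrm{Seq}_{\le L}(\mathcal X)$ and put $L'=L!$. The map $\tilde\phi(n,x)=(1,n\phi(x))$ is separating on $\{1,\dots,L\}\times\mathcal X$, because the constant coordinate of $\phi$ reveals $n$. Send $\mathbf x\in\mathcal X^n$ to the sequence $\tilde{\mathbf x}$ of length $L'$ in which each $(n,x_i)$ is repeated $L'/n$ times. This map is a homeomorphism of $K$ onto its image. Moreover,
$$\exp\big((1/n,\phi(x))\big)=\exp\big(\tilde\phi(n,x)/L'\big)^{L'/n}.$$
So the level-$M$ features of $\mathbf x$ are $(L')^{-M}$ times those of $\tilde{\mathbf x}$, and (i) applies. ∎

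### B.4 Proof of Proposition 2.2

(i) Let $C$ be the connected set and let $F=\langle v_1\otimes\cdots\otimes v_M,\Phi_M\rangle$. On constant sequences,
$$F(x,\dots,x)=\frac{L^M}{M!}\prod_k\langle v_k,\phi(x)\rangle.$$
If this is positive on $C$, then each factor has constant sign on $C$, and the product of the signs is positive. Every term in (1) is then positive on $C^L$. So a continuous function that equals $1$ on the constant sequences and $-1$ at another point of $C^L$ has distance at least $1$ from $F$.

(ii) On the constant sequence $(x,\dots,x)$ of length $n$, a sum of $L-1$ elementary tensors is a polynomial in $n$ with at most $L-1$ monomials. By Descartes' rule, it changes sign at most $L-2$ times on $(0,\infty)$. It therefore has distance at least $1$ from $(-1)^n$ on $\{1,\dots,L\}$. ∎

## C Rank-one functionals

We work in the affine model on $\mathrm{Seq}_{\le L}(\mathbb R^d)$. Let $\mathcal P_r$ be the space of functions that are homogeneous polynomials of degree $r$ on each length. Put $\mathcal P_{\le R}=\bigoplus_{r\le R}\mathcal P_r$. If the word $w$ has $r$ non-zero letters, then $\Phi^w\in\mathcal P_r$.

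### C.1 Words with a long run of zeros

The divided differences of $h$ are
$$h[z_a,\dots,z_b]=\sum_{p_a,\dots,p_b\ge0}c_{|p|+b-a}\,z^p=\sum_{i=a}^b\frac{h(z_i)}{\prod_{i'\ne i}(z_i-z_{i'})},\tag{5}$$
where $i'$ also runs over $a,\dots,b$. Fix $r\ge0$. For $n\ge1$ and $k=(k_0,\dots,k_n)$ with $0=k_0\le\dots\le k_n=r$, put
$$H_k(z_0,\dots,z_r)=\prod_{j=1}^nh[z_{k_{j-1}},\dots,z_{k_j}].$$

Fix non-zero letters $i_1,\dots,i_r$, and let $w(p)=0^{p_0}i_10^{p_1}\cdots i_r0^{p_r}$. On sequences of length $n$,
$$\sum_p\Phi^{w(p)}(\mathbf y)\,z^p=\sum_{k=(k_0,\dots,k_n)}H_k(z)\prod_{j=1}^n\ \prod_{k_{j-1}<a\le k_j}y_j^{i_a}.\tag{6}$$
Indeed, $k$ records which non-zero letters come from the $j$-th factor of $\Phi$. The first expression in (5) then sums over the zeros supplied by that factor.

**Lemma C.1.** *Let $h$ be meromorphic on $\mathbb C$ and not a polynomial. Then no non-trivial finite linear combination $\Psi$ of the $H_k$, with $n$ allowed to vary, is a polynomial in $z_0$.*

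*Proof.* *Case 1: $h$ is not rational.* Then $h$ is transcendental over $\mathbb C(z)$. Replace $h(z_i)$ in (5) by an indeterminate $u_i$, and order monomials lexicographically with $u_0>u_1>\cdots$. The leading monomial of $H_k$ is $u_{k_0}\cdots u_{k_{n-1}}$. It determines $k$ and is divisible by $u_0$. After clearing the denominators $z_i-z_{i'}$, the combination $\Psi$ therefore becomes a polynomial in $(z,u)$ of positive degree in $u_0$.

No non-zero polynomial vanishes on the graph of $h$ over a disc. So we can fix $z_1,\dots,z_r$ near $0$, one at a time and with $u_i=h(z_i)$, so that the leading coefficient in $u_0$ remains a non-zero polynomial in $z_0$. If $\Psi$ were a polynomial in $z_0$, this would give a non-trivial algebraic equation for $h$.

*Case 2: $h$ is rational.* Then $h$ has a pole $\zeta$, of order $\kappa\ge1$. Put $t_i=z_i-\zeta$. For a non-zero polynomial in $t_0,\dots,t_r$, let $\nu\in\mathbb Z^{r+1}$ be its lexicographically smallest exponent. Extend $\nu$ to a valuation on rational functions, and let $\mathbf e_0,\dots,\mathbf e_r$ be the standard basis of $\mathbb Z^{r+1}$.

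We have $\nu(t_i-t_{i'})=\mathbf e_{\max(i,i')}$. In the last sum of (5), the term $i=a$ has valuation $-\kappa\mathbf e_a-\mathbf e_{a+1}-\dots-\mathbf e_b$. The valuations of the other terms vanish in the coordinates $0,\dots,a$, so they are larger. Hence
$$\nu(H_k)=-\kappa\sum_{j=0}^{n-1}\mathbf e_{k_j}-(\mathbf e_1+\dots+\mathbf e_r).$$
These vectors are distinct, and their $0$-th coordinates are negative. So $\nu(\Psi)$ is one of them, and $\Psi$ has a pole along $z_0=\zeta$. ∎

**Lemma C.2.** *Let $h$ be as in Lemma C.1, and let $\mu\neq0$ be a linear functional on $\mathcal P_r$. Call a word $w$ good if it has $r$ non-zero letters and $\mu(\Phi^w)\ne0$.*

*(i) There are good words that begin with arbitrarily many zeros.*

*(ii) If $h=\exp$, then there is a good word of every length $m\ge1$, with fewer than $\sum_{n=1}^L\binom{r+n}{n}$ exceptions.*

*Proof.* Extend each monomial in (6) by zero to the other lengths. As $n$, $k$ and the letters vary, these monomials span $\mathcal P_r$. So for some choice of $i_1,\dots,i_r$, the series
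$$\Psi(z)=\sum_p\mu(\Phi^{w(p)})\,z^p$$
is a non-trivial combination of the $H_k$. Lemma C.1 gives (i).

For (ii), choose $\zeta\in(0,\infty)^{r+1}$ with distinct coordinates and $\Psi(\zeta)\ne0$. By (5),
$$t^r\Psi(t\zeta)=\sum_\omega a_\omega e^{\omega t},$$
with real $a_\omega$ that are not all zero. Each $\omega$ is a sum of $n$ coordinates of $\zeta$, with repetitions allowed and $1\le n\le L$. So all $\omega$ are positive, and there are at most $\sum_n\binom{r+n}n$ of them. The function $m\mapsto\sum_\omega a_\omega\omega^m$ has fewer real zeros than it has terms. At every other integer $m\ge1$, the coefficient of $t^m$ in $t^r\Psi(t\zeta)$ is non-zero, which gives a good word of length $m$. ∎

### C.2 Proof of Theorem 3.1

(i) By Appendix A, we may take $f=\sum_{r\le R}q_r$ with $q_r\in\mathcal P_r$. Let $J$ denote truncation to degree at most $R$. Given $b_1,b_2,\ldots\in\mathbb R^d$, put
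$$F_m=\langle(e_0+b_1)\otimes\cdots\otimes(e_0+b_m),\Phi_m\rangle .$$
We claim that for some list $b_1,\dots,b_M$, the functions $JF_1,\dots,JF_M$ span $\mathcal P_{\le R}$.

Suppose $b_1,\dots,b_m$ have been chosen, with $m\ge0$, and some $\mu\ne0$ on $\mathcal P_{\le R}$ annihilates $JF_1,\dots,JF_m$. Let $r$ be maximal with $\mu|_{\mathcal P_r}\ne0$. By Lemma C.2(i), there is a good word $0^mw$ with $w$ non-empty. Write $e_w$ for the basis tensor of $w$. Then
$$\langle(e_0+b_1)\otimes\cdots\otimes(e_0+b_m)\otimes e_w,\Phi\rangle=\Phi^{0^mw}+\text{terms of degree greater than }r,$$
so $\mu J$ does not vanish on this function.

The vectors $e_0+b$ span $\mathbb R^{1+d}$. Hence $e_w$ is a linear combination of tensors $(e_0+b_{m+1})\otimes\cdots\otimes(e_0+b_{m'})$, where $m'=m+|w|$. For one of them, $\mu JF_{m'}\neq0$. This extension of the list increases the dimension of the span, so the claim follows after finitely many steps.

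Now choose $\alpha_{r,m}$ with $\sum_m\alpha_{r,m}JF_m=q_r$. Locally uniformly,
$$\sum_m\Big(\sum_r\tau^{-r}\alpha_{r,m}\Big)F_m(\tau\mathbf y)=f(\mathbf y)+O(\tau)\qquad(\tau\to0).$$
The left side is a chain with vectors $e_0+\tau b_k$.

(ii) Let $q=\deg h$. By (1), a functional of rank at most $N$ on each level is, on $\mathcal X^2$, a sum of at most $N(q+1)^2$ products $a(x_1)b(x_2)$. Take a finite set $S\subseteq\mathcal X$ with more points than this. On the compact set $S^2$, all these functions are singular matrices, so they do not approximate the identity matrix. ∎

### C.3 Proof of Theorem 3.2

Reserve the levels $2^{L-1}(2j-1)$, $j\ge1$, for the length bound $L$. These sets partition the positive integers. Fix $L$ and put
$$D_r=\dim\mathcal P_{\le r}=\sum_{n=1}^L\binom{r+dn}{r}\ \ge\ \sum_{n=1}^L\binom{r+n}{n}.$$
We construct bases of $\mathcal P_0,\mathcal P_1,\dots$ in turn. They consist of coordinates $\Phi^w$ taken from distinct reserved levels.

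Suppose the basis of $\mathcal P_r$ is still incomplete, and take $\mu\ne0$ on $\mathcal P_r$ that annihilates its current members. Fewer than $D_r$ reserved levels have been used. By Lemma C.2(ii), fewer than $D_r$ levels have no good word. So one of the first $2D_r$ reserved levels is unused and has a good word, which we add to the basis. Levels that are never used receive arbitrary words.

It follows that $\mathcal P_{\le R}$ lies in the span of the $\Phi^{w_m}$ with $m\le2^{L+1}D_R$, and $D_R=O_{d,L}(R^{dL})$.

Two classical facts about the unit ball of $C^s([-1,1]^k)$ in the uniform norm complete the proof (Lorentz, 1966). By Jackson's theorem, its distance from the polynomials of total degree at most $R$ is $O(R^{-s})$. This gives the upper bound. Its Kolmogorov $M$-width is at least a positive multiple of $M^{-s/k}$. With $k=dL$, this gives optimality. ∎

## D Long sequences

We prove Theorem 4.1. For $b_1,b_2,\ldots\in\mathbb R^d$ and $\gamma\in\Gamma$, put
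$$F_m(\gamma)=\mathbb E\prod_{k=1}^m\big(1+b_k\cdot\dot\gamma(U_k)\big),$$
where $U_1\le\dots\le U_m$ is a sorted uniform sample from $[0,1]$. Identify $b$ with $\sum_ib^iv^i$. For $h=\exp$, formula (1) gives
$$F_m(\gamma_{\mathbf x})=m!\,\langle(e_0+b_1)\otimes\cdots\otimes(e_0+b_m),\bar\Phi_m(\mathbf x)\rangle .$$
Any other lift changes only the $O(n^{m-1})$ terms of (1) that have a repeated index. The identity then holds up to $O(1/n)$, uniformly in $\mathbf x$. It therefore suffices to approximate $f$ on $\Gamma$ by sums $\sum_m\alpha_mF_m$.

**Two estimates.**

(a) Suppose $\sum_k|b_k|\le1$. Setting vectors of total norm $\sigma$ to zero changes each $F_m$ by at most $3\sigma$. This follows by telescoping, since $\prod_k(1+|b_k|)<3$.

(b) Let $\eta\in C^1([0,1],\mathbb R^d)$ and $\lambda(\gamma)=\int_0^1\eta\cdot\dot\gamma\,dt$. Fix $m_0$, and take $b_k=0$ for $k\le m_0$ and $b_k=\eta(k/m)/m$ for $m_0<k\le m$. Then $F_m\to e^\lambda$ uniformly on $\Gamma$ as $m\to\infty$.

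To prove (b), note that the logarithm of the product differs from $\frac1m\sum_k\eta(U_k)\cdot\dot\gamma(U_k)$ by at most
$$O(1/m)+\max_k|\eta(k/m)-\eta(U_k)|.$$
This bound does not depend on $\gamma$ and tends to $0$ in probability. The average has mean $\lambda(\gamma)$ and variance at most $\|\eta\|_\infty^2/m$. The products are uniformly bounded, so (b) follows.

**Concatenating approximations.** Call $g\in C(\Gamma)$ *$(\delta,\sigma)$-attainable* if there is $\Lambda>0$ with the following property. For every $m_0$ there are $M>m_0$, vectors $b_1,\dots,b_M$ and scalars $\alpha_1,\dots,\alpha_M$ such that
$$b_1=\dots=b_{m_0}=0,\qquad\sum_k|b_k|\le\sigma,\qquad\sum_m|\alpha_m|\le\Lambda,\qquad\Big\|g-\sum_m\alpha_mF_m\Big\|_\infty\le\delta .$$
Let $\mathcal V$ be the set of functions that are attainable for all $\delta,\sigma>0$. It contains the constants, and it is closed under scalar multiples and uniform limits.

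**Lemma D.1.** *If $g_1\in\mathcal V$ and $g_2$ is $(\delta,\sigma)$-attainable with $\sigma\le1/2$, then $g_1+g_2$ is $(3\delta,2\sigma)$-attainable.*

*Proof.* Let $\Lambda_2$ be the constant of $g_2$, and put $\sigma'=\min\{\sigma,\delta/(3\Lambda_2)\}$. Let $\Lambda_1$ be the constant of $g_1$ for $(\delta,\sigma')$.

Given $m_0$, choose a list for $g_1$, of length $M_1$ say. Then choose a list for $g_2$ that begins with $M_1$ zeros, and replace those zeros by the first list. The approximation of $g_1$ is unchanged. By (a), the approximation of $g_2$ changes by at most $3\sigma'\Lambda_2\le\delta$. The constant $\Lambda_1+\Lambda_2$ does not depend on $m_0$. ∎

*Proof of Theorem 4.1.* By Lemma D.1, $\mathcal V$ is a closed linear space. We show by induction on $r$ that $\lambda^r\in\mathcal V$ for every $\lambda$ as in (b). Uniformly on $\Gamma$,
$$\lambda^r=r!\,\tau^{-r}e^{\tau\lambda}-r!\,\tau^{-r}\sum_{j<r}\frac{(\tau\lambda)^j}{j!}+O(\tau).$$
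Given $\delta$ and $\sigma\le1/2$, take $\tau>0$ so small that the remainder is at most $\delta$ and $\tau\|\eta\|_\infty\le\sigma$. By (b), the first term is $(\delta,\sigma)$-attainable, with $\Lambda=r!\,\tau^{-r}$. The second term lies in $\mathcal V$ by induction. By Lemma D.1, $\lambda^r$ is $(4\delta,2\sigma)$-attainable, so $\lambda^r\in\mathcal V$.

The functions $\lambda$ form a linear space. They are continuous on the compact space $\Gamma$, by integration by parts, and they separate its points. By polarization, $\mathcal V$ contains the unital algebra they generate. Stone–Weierstrass now gives $\mathcal V=C(\Gamma)$. ∎
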